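# A Polylogarithmic Bound on the Candidate Changepoints of NP-FOCuS over All Quantiles

Claude

*Autonomous unpublished manuscript*

## Abstract

A nonparametric online changepoint detector has to search over both the time of a change and the part of the distribution that it affects. The NP-FOCuS procedure fixes $M$ quantiles and, after $n$ observations with no change, keeps on average at most $\log n+1$ candidate changepoints for each. We show that the expected number of distinct candidates is at most $\min\{M(\log n+1),\,C(\log n+1)^4\}$, where $C$ is an absolute constant. It therefore stays polylogarithmic even if every quantile is monitored. The bound is optimal up to a constant factor for every $M$, and it extends to any number of changes. As a consequence, while there is no change, the likelihood ratio statistic can be maximised exactly over all change locations and all quantiles at an expected cost of $\mathcal O(\log^6 n)$ per observation.

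## 1 Introduction

Data streams from networks and sensors are often monitored with no reliable model of their distribution. One way to avoid a model is to record whether each observation lies below a threshold, and to test for a change in the rate of the resulting binary sequence. The change may then affect any threshold, and may have occurred at any past time.

Functional pruning makes the search over time efficient. The FOCuS algorithm (Romano et al., 2023b) keeps only those times that are vertices of the convex hull of the cumulative sums. Romano, Eckley and Fearnhead (2023a) developed a Bernoulli version, Ber-FOCuS, and ran it at $M$ fixed quantiles to obtain NP-FOCuS. Their main theorem bounds the expected number of candidates at one quantile by $\log n+1$ if there is no change, and by $2(\log(n/2)+1)$ if there is one.

Later work has taken these ideas in several directions. Ward et al. (2024) treat one-parameter exponential families and speed up the maximisation step. Pishchagina et al. (2025) obtain $\mathcal O(\log^d n)$ candidates for data of fixed dimension $d$. In the language of isotonic regression, Rossellini et al. (2026) bound the worst-case count for one binary sequence, and Henzi et al. (2022) give an algorithm that updates the hull as the threshold moves. Current implementations of NP-FOCuS still work on a fixed grid of thresholds (Romano et al., 2026; Moen et al., 2026). To our knowledge, the best available bound on the number of candidates across such a grid is $M(\log n+1)$. This is uninformative if we wish to monitor the whole empirical distribution function.

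We determine the correct dependence on $M$. The number of distinct candidates can grow linearly in $M$ until $M$ is of order $\log^3 n$, and it then stops growing. For i.i.d. continuous data, all thresholds together produce on average an order of $\log^4 n$ candidates. We use this to remove the grid from the maximum statistic of NP-FOCuS.

Section 2 defines the candidates and presents the algorithm. Section 3 states the bounds, and Section 4 discusses their scope. The longer proofs are in the Appendix.

## 2 Functional Pruning over All Quantiles

### 2.1 Setting and Candidate Sets

For real observations $y_1,\dots,y_n$ and a threshold $p$, let
$$x_t(p)=\mathbb I(y_t\le p),\qquad S_t(p)=x_1(p)+\dots+x_t(p).$$
The *faces* of the greatest convex minorant of $(S_t(p))_{0\le t\le n}$ are its maximal linear pieces. Let $\mathcal I_{1:n}(p)$ be the set of their left endpoints.

These are the candidates that Ber-FOCuS stores for an increase in rate. If the pre-change rate $\theta_0$ is known, it stores only those whose face has slope above $\theta_0$. Decreases are handled by replacing $x_t$ with $1-x_t$.

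The set $\mathcal I_{1:n}(p)$ always contains $0$. Writing $\bar x_{s:t}$ for the mean of $x_s(p),\dots,x_t(p)$, it contains $\tau\in\{1,\dots,n-1\}$ if and only if
$$\max_{0\le s<\tau}\bar x_{s+1:\tau}<\min_{\tau<t\le n}\bar x_{\tau+1:t}.\tag{1}$$
Condition (1) forces $x_{\tau+1}=1$. It also remains true when the data are restricted to any window containing $y_\tau$ and $y_{\tau+1}$.

For a set of thresholds $\mathcal P\subseteq\mathbb R$, our object of study is
$$\mathcal I_{1:n}(\mathcal P)=\bigcup_{p\in\mathcal P}\mathcal I_{1:n}(p).$$

We say that the data have *$K$ changes* if there are fixed times $0=\nu_0<\dots<\nu_{K+1}=n$ such that each segment $y_{\nu_k+1:\nu_{k+1}}$ is exchangeable. Ties and dependence between segments are allowed. Throughout, $c$ and $C$ are positive absolute constants whose values may vary.

### 2.2 Computing the Maximum over All Quantiles

In this subsection the observations are distinct. Let $a(\tau,r)$ count how many of the $r$ smallest values in $y_{1:n}$ were observed by time $\tau$. Put $\Lambda(k,a)=a\log a+(k-a)\log(k-a)-k\log k$, with $0\log0=0$. When both rates are unknown, the Bernoulli log-likelihood ratio for a change at $\tau$, thresholding at the $r$th smallest value, is
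$$G_n(\tau,r,a)=\Lambda(\tau,a)+\Lambda(n-\tau,r-a)-\Lambda(n,r),\qquad a=a(\tau,r).$$
The maximum statistic of NP-FOCuS, taken over every threshold, is therefore
$$\mathcal S_n=\max_{0\le\tau,r\le n}G_n(\tau,r,a(\tau,r)).$$

We call the path $\tau\mapsto a(\tau,r)$ a *row*, and the path $r\mapsto a(\tau,r)$ a *column*. Algorithm 1 maintains a set $\mathcal T$ of candidates, initially empty, and the column of each. It prunes on a deterministic dyadic schedule, an idea also used by Pishchagina et al. (2025).

**Algorithm 1** (iteration $n\ge2$).

1. Add $n-1$ to $\mathcal T$. Its column is the line from $(0,0)$ to $(n-1,n-1)$.
2. For each $m\in\{1,2,4,\dots\}$ with $m\le n/2$ and $\tau=n-m\in\mathcal T$, test $\tau$ on the window $y_{\tau-m+1:\tau+m}$. Delete it unless, within this window, (1) holds for $x(p)$ or for $1-x(p)$ at some $p$.
3. Find the rank $r$ of $y_n$. In every stored column, insert a flat step as the $r$th step.
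4. Return the largest value of $G_n$ over $\tau\in\mathcal T$ and over the vertices $(r,a)$ of the convex hull of the column of $\tau$. Return $0$ if $\mathcal T$ is empty.

**Proposition 1.** *Algorithm 1 returns $\mathcal S_n$ on every stream of distinct observations.*

**Proof.** The function $\Lambda$ is jointly convex, as it is the perspective of $\theta\log\theta+(1-\theta)\log(1-\theta)$. So $G_n$ is convex in $(\tau,a)$ for fixed $r$, and some maximiser is a hull vertex of its row. If this maximiser has $\tau\in\{0,n\}$, then $\mathcal S_n=0$, and the claim follows from $G_n\ge0$. Otherwise $\tau$ satisfies (1) for some $x(p)$ or $1-x(p)$, so it has passed every test. Expanding $G_n$ shows that it is symmetric in $\tau$ and $r$. It is therefore also convex in $(r,a)$, and its maximum along the column of $\tau$ is attained at a hull vertex. $\square$

We store paths in a simplified form of the hull tree of Overmars and van Leeuwen (1981). The leaves of a balanced binary tree are straight pieces of the path. Each node holds the upper and lower hulls of its subpath, in coordinates relative to the start of that subpath. A node is recomputed from its children by a linear scan of their hulls.

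Suppose that every subpath has at most $V$ hull vertices. Inserting or changing a step then costs $\mathcal O(V\log n)$. To perform a test, we sort the window, start from a flat row, and raise its steps in increasing order of $y_t$, inspecting the hull at the root each time. This costs $\mathcal O(mV\log n)$. A separate search tree gives the rank in step 3 in time $\mathcal O(\log n)$.

## 3 Computational Complexity over All Quantiles

Our main result is the following.

**Theorem 2.** *Let $0\le K<n$ and $L=1+\log\{n/(K+1)\}$.*

*(i) If the data have $K$ changes, then for every fixed set $\mathcal P$ of $M$ thresholds, $1\le M\le\infty$,*
$$E(\#\mathcal I_{1:n}(\mathcal P))\le(K+1)\min\{ML,\ CL^4\}.$$

*(ii) If $K=0$ and the data are i.i.d. from a continuous distribution, then for every $M$ and $n$ there is a set $\mathcal P$ of $M$ thresholds with*
$$E(\#\mathcal I_{1:n}(\mathcal P))\ge c\min\{ML,\ L^4\}.$$
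*In particular, $E(\#\mathcal I_{1:n}(\mathbb R))$ has exact order $\log^4n$.*

*(iii) For every $K$ and $n$, there are independent data with $K$ changes for which $E(\#\mathcal I_{1:n}(\mathbb R))\ge c(K+1)L^4$.*

Taking $M=1$ and $K\in\{0,1\}$ in (i) recovers the theorem of Romano et al. (2023a), and the term $ML$ follows from their argument. The new content is the term $CL^4$ and the matching lower bounds. Since that term applies to $\mathcal P=\mathbb R$, it also covers grids that are chosen from the data.

Informally, each threshold contributes about $\log n$ candidates. These are renewed whenever the logit of the quantile level moves by $1/\log^2n$, and the relevant logits span a range of order $\log n$.

The upper bound comes from an estimate of the chance that a given location survives at some threshold.

**Proposition 3.** *If $y_1,\dots,y_{2m}$ are exchangeable, then*
$$P\big(m\in\mathcal I_{1:2m}(\mathbb R)\big)\le C(1+\log m)^3/m.$$

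The same estimate controls the running time of Algorithm 1. We count comparisons, arithmetic operations and logarithms at unit cost.

**Theorem 4.** *Suppose that the observations are almost surely distinct. If there is no change, iteration $n$ of Algorithm 1 has expected cost $\mathcal O(\log^6n)$. If there is one change, at time $n-d$, the first $n$ iterations have expected total cost $\mathcal O((n+d^2)\log^6n)$.*

Thus the average cost per iteration remains $\mathcal O(\log^6n)$ for detection delays up to $\sqrt n$. By comparison, computing $\mathcal S_n$ with one Ber-FOCuS recursion per threshold requires $n-1$ recursions at time $n$. All three results are proved in the Appendix.

## 4 Concluding Remarks

We have found the optimal order of the bound on the number of candidates of NP-FOCuS for every grid size. The result also applies to isotonic distributional regression (Henzi et al., 2021). With covariates $1,\dots,n$, and a suitable direction of monotonicity, the fitted distributions at $\tau$ and $\tau+1$ differ exactly when $\tau\in\mathcal I_{1:n}(\mathbb R)$. For i.i.d. continuous responses, the expected number of distinct fitted distributions therefore has order $\log^4n$.

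Our contribution is theoretical. The constants are not optimised, and we claim no speed-up for small grids. Algorithm 1 stores all the observations, and it computes the maximum statistic but not the sum statistic. We do not claim that the exponent in Theorem 4 is optimal, and we have not proved a polylogarithmic cost when a change stays undetected for much longer than $\sqrt n$ steps.

## Appendix: Proofs

### A.1 Preliminary Lemmas

The first lemma is contained in Theorem 1 of Abramson and Pitman (2011). It goes back to Sparre Andersen and Spitzer, and this version allows ties.

**Lemma 5.** *Let $x_1,\dots,x_k$ be exchangeable, and let $g_1\le\dots\le g_k$ be the increments of the convex minorant of their partial sums. Cut $1,\dots,k$ into consecutive blocks whose lengths are the cycle lengths of an independent uniform permutation. Replace each $x_t$ by the mean of its block, and sort the result. The vector obtained has the law of $(g_1,\dots,g_k)$.*

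The number of cycles is distributed as a sum of independent Bernoulli variables with means $1,1/2,\dots,1/k$. Hence the number $F$ of faces satisfies
$$E(F)\le1+\log k,\qquad E(2^F)\le k+1.\tag{2}$$
For i.i.d. data and a function $\varphi\ge0$, the exponential formula for permutations gives
$$\sum_{k\ge0}z^k\,E\exp\Big\{-\sum_{t\le k}\varphi(g_t)\Big\}=\exp\Big\{\sum_{\ell\ge1}\frac{z^\ell}{\ell}E\,e^{-\ell\varphi(\bar x_{1:\ell})}\Big\},\tag{3}$$
where $g$ in the $k$th term is computed from $x_{1:k}$. We extract coefficients with a standard inequality.

**Lemma 6.** *If $0\le a_\ell\le2$ and $\sum_k\gamma_kz^k=\exp(\sum_\ell a_\ell z^\ell/\ell)$, then*
$$\gamma_k\le2e\exp\Big\{\sum_{\ell\le k}\frac{a_\ell-1}{\ell}\Big\}.$$

**Proof.** The case $k=0$ is trivial. For $k\ge1$, differentiation gives $k\gamma_k=\sum_{\ell\le k}a_\ell\gamma_{k-\ell}\le2\sum_{j<k}\gamma_j$. Setting $a_\ell=0$ for $\ell>k$ leaves these coefficients unchanged. Evaluating at $z=1$ then bounds $\sum_{j<k}\gamma_j$ by $\exp(\sum_{\ell\le k}a_\ell/\ell)$. Finally, $1/k\le\exp(1-\sum_{\ell\le k}1/\ell)$. $\square$

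### A.2 Proof of Proposition 3

If ties are broken at random, the ranks of exchangeable data form a uniform permutation. Every vector $x(p)$ can be obtained by thresholding these ranks. It is therefore enough to treat i.i.d. uniform data on $(0,1)$. Let $\pi_m$ be the probability in the proposition for such data.

Fix $n\ge2$, and put $L=1+\log n$ and $w_\tau=\tau(n-\tau)/n^2$. We will show that
$$\sum_{\tau=1}^{n-1}w_\tau P\big(\tau\in\mathcal I_{1:n}(\mathbb R)\big)\le CL^3.\tag{4}$$
Each probability in (4) is at least $\pi_n$, because a window of $n$ points on each side of $\tau$ contains $1,\dots,n$. Since $\sum_\tau w_\tau\ge n/8$, (4) gives $\pi_n\le CL^3/n$. The case $m=1$ is trivial, so this proves the proposition.

We treat the threshold as the time of a Markov process, in the spirit of dynamical random walks (Benjamini et al., 2003). To bound the chance that this process ever satisfies (1), we use a convex measure of how badly (1) fails. For $\lambda\ge1$, define
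$$\Psi_\tau(x)=\max_{u\in\mathcal U_\tau}\Big\{\langle u,x\rangle-\frac{|u|^2}{2\lambda}\Big\}\ge0,$$
where $\mathcal U_\tau$ is the set of $u\in\mathbb R^n$ such that
$$0\le u_1\le\dots\le u_\tau\le1,\qquad-1\le u_{\tau+1}\le\dots\le u_n\le0,\qquad\sum_tu_t=0.$$
Let $\mathbf e_t$ denote the $t$th unit vector.

**Lemma 7.** *Let $x\in\{0,1\}^n$.*

*(a) If (1) holds, then $\Psi_\tau(x)=0$.*

*(b) Flipping one coordinate of $x$ changes $\Psi_\tau$ by at most $1$.*

*(c) $\sum_{t:x_t=0}\{e^{-\Psi_\tau(x+\mathbf e_t)}-e^{-\Psi_\tau(x)}\}\le4\lambda e^{-\Psi_\tau(x)/2}$.*

**Proof.** For (a), take $\alpha$ between the two sides of (1). Any $u\in\mathcal U_\tau$ is a nonnegative combination of the vectors $\mathbf 1_{(s,\tau]}$ and $-\mathbf 1_{(\tau,t]}$. Each of these has a nonpositive inner product with $x-\alpha\mathbf 1$. Hence $\langle u,x\rangle=\langle u,x-\alpha\mathbf 1\rangle\le0$.

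Part (b) follows from $|u_t|\le1$.

For (c), write $\Psi=\Psi_\tau(x)$ and let $u$ be the maximiser. Since $su\in\mathcal U_\tau$ for $0\le s\le1$, differentiating at $s=1$ gives $\langle u,x\rangle\ge|u|^2/\lambda$. Thus $|u|^2\le2\lambda\Psi$ and $\langle u,x\rangle\le2\Psi$.

Using the same $u$ at $x+\mathbf e_t$ gives $\Psi_\tau(x+\mathbf e_t)\ge\Psi+u_t$. Also $e^{-v}\le1-v+v^2$ for $|v|\le1$, and $-\sum_{t:x_t=0}u_t=\langle u,x\rangle$ because $\sum_tu_t=0$. So the sum in (c) is at most
$$e^{-\Psi}\big(\langle u,x\rangle+|u|^2\big)\le(2+2\lambda)\Psi e^{-\Psi}\le4\lambda e^{-\Psi/2}.\qquad\square$$

**Lemma 8.** *If $1/n\le p\le1/2$ and $\lambda\ge L^2/p$, then $\sum_\tau w_\tau E\,e^{-\Psi_\tau(x(p))/2}\le C/p$.*

**Proof.** Let $\psi(s)=\max_{0\le v\le1}\{vs-v^2/(2\lambda)\}$. The maximiser is $v(s)=\min\{1,\lambda s_+\}$. The function $\psi$ is nondecreasing, vanishes for $s\le0$, and satisfies
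$$\psi(s)\ge\tfrac12\min\{\lambda s^2,s\}\qquad(s\ge0).\tag{5}$$

*Step 1: separating the two sides of $\tau$.* Let $g^-$ and $g^+$ be the increments of the convex minorants computed separately from $x_{1:\tau}$ and $x_{\tau+1:n}$. For $\alpha\in[0,1]$, put $u_t=v(g^-_t-\alpha)$ if $t\le\tau$, and $u_t=-v(\alpha-g^+_t)$ if $t>\tau$.

This vector satisfies the inequalities defining $\mathcal U_\tau$. Its sum is continuous in $\alpha$, nonnegative at $\alpha=0$ and nonpositive at $\alpha=1$. So $u\in\mathcal U_\tau$ for some $\alpha$. On each face, $u$ is constant and $g^\pm$ is the mean of $x$. Hence, for this $\alpha$,
$$\Psi_\tau(x)\ge\sum_{t\le\tau}\psi(g^-_t-\alpha)+\sum_{t>\tau}\psi(\alpha-g^+_t).\tag{6}$$

Put $h=\sqrt{p/n}$. Cover $\mathbb R$ by the central interval $[p-h,p+h]$, for which we set $\rho=h$, and the intervals $p\pm[\rho,2\rho]$ with $\rho=2^jh$, $j\ge0$. If $\alpha$ lies in the covering interval $J=[\alpha_1,\alpha_2]$, we may replace it by $\alpha_2$ in the first sum of (6) and by $\alpha_1$ in the second. By independence of the two sides,
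$$E\,e^{-\Psi_\tau/2}\le\sum_Jb^-_\tau(J)\,b^+_{n-\tau}(J).$$
Here, by (3), $\sum_kb^\pm_k(J)z^k=\exp(\sum_\ell a^\pm_\ell z^\ell/\ell)$ with
$$a^-_\ell=E\,e^{-\ell\psi(\bar x_{1:\ell}-\alpha_2)/2},\qquad a^+_\ell=E\,e^{-\ell\psi(\alpha_1-\bar x_{1:\ell})/2}.$$

*Step 2: summing over $\tau$.* Fix $J$. At least one of the last two exponents is always zero, so
$$a^-_\ell+a^+_\ell=1+\varepsilon_\ell,\qquad\varepsilon_\ell=E\,e^{-\ell\psi(\operatorname{dist}(\bar x_{1:\ell},J))/2}\le1.$$
Let $\gamma_k$ be the coefficients of $\exp\{\sum_\ell(1+\varepsilon_\ell)z^\ell/\ell\}$. Apply $z\,d/dz$ to each of the two generating functions, and multiply the results. This gives
$$\sum_\tau\tau(n-\tau)b^-_\tau b^+_{n-\tau}=\sum_{k,\ell\ge1,\ k+\ell\le n}a^-_ka^+_\ell\gamma_{n-k-\ell}.$$
With $A^\pm=n^{-1}\sum_{\ell\le n}a^\pm_\ell\le1$, Lemma 6 yields
$$\sum_\tau w_\tau b^-_\tau b^+_{n-\tau}\le2e\,A^-A^+\exp\Big\{\sum_{\ell\le n}\frac{\varepsilon_\ell}{\ell}\Big\}.\tag{7}$$

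*Step 3: the exponential factor.* Every atom of the binomial variable $S_\ell(p)$ has mass at most $C/\sqrt{\ell p}$. By (5), an integer at distance $s$ from $\ell J$ has weight at most $\exp(-\frac14\min\{\lambda s^2/\ell,s\})$ in $\varepsilon_\ell$. The weights of the integers outside $\ell J$ sum to at most $C(1+\sqrt{\ell/\lambda})$. Since $\lambda p\ge L^2$,
$$\varepsilon_\ell\le P(\bar x_{1:\ell}\in J)+C/\sqrt{\ell p}+C/L.$$

Put $\eta_\ell=\rho\sqrt{\ell/p}$. The interval $\ell J$ contains at most $1+2\rho\ell$ integers, so $P(\bar x_{1:\ell}\in J)\le C/\sqrt{\ell p}+C\eta_\ell$. For a noncentral interval, Chebyshev's inequality also bounds this probability by $\eta_\ell^{-2}$. For the central interval, $\eta_\ell\le1$ when $\ell\le n$. In all cases,
$$\varepsilon_\ell\le C\big(\min\{\eta_\ell,\eta_\ell^{-2}\}+(\ell p)^{-1/2}+1/L\big)\qquad(\ell\le n).$$

Splitting at $\eta_\ell=1$ shows that $\sum_\ell\min\{\eta_\ell,\eta_\ell^{-2}\}/\ell\le4$. We use the last display for $\ell>1/p$, and $\varepsilon_\ell\le1$ for $\ell\le1/p$. Then $\sum_{\ell\le n}\varepsilon_\ell/\ell\le\log(1/p)+C$, so (7) is at most $CA^-A^+/p$.

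*Step 4: summing over $J$.* Let $J=p+[\rho,2\rho]$ with $\rho=2^jh$. As $np\ge1$ and $\lambda p\ge1$, (5) gives $\psi(\rho/2)\ge2^j/(8n)$. Therefore
$$a^+_\ell\le P(\bar x_{1:\ell}>p+\rho/2)+e^{-\ell\psi(\rho/2)/2}\le\frac{4p}{\ell\rho^2}+\frac{2}{\ell\psi(\rho/2)}\le\frac{20n}{2^j\ell}.$$
Since $a^+_\ell\le1$, it is also at most the square root of this bound. Thus $A^+\le C2^{-j/2}$. The same argument bounds $A^-$ when $J=p-[\rho,2\rho]$. Hence $\sum_JA^-A^+\le C$, which proves the lemma. $\square$

We now prove (4). As $p$ increases, $x(p)$ is a Markov jump process in which each zero becomes a one at rate $1/(1-p)$. Fix $q\in[1/n,1/4]$, take $\lambda=L^2/q$, and set
$$f(x)=x_{\tau+1}e^{-\Psi_\tau(x)}.$$
By Lemma 7(a), $f(x(p))=1$ whenever $\tau\in\mathcal I_{1:n}(p)$.

For $p\le1/2$, the generator of the process satisfies
$$\frac1{1-p}\sum_{t:x_t=0}\{f(x+\mathbf e_t)-f(x)\}\le(8\lambda x_{\tau+1}+2e)\,e^{-\Psi_\tau(x)/2}.$$
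If $x_{\tau+1}=1$, this is Lemma 7(c). If $x_{\tau+1}=0$, only $t=\tau+1$ contributes, and Lemma 7(b) applies.

Write $\mu_\tau(p)=E\,e^{-\Psi_\tau(x(p))/2}$. Independence and Lemma 7(b) give
$$E\big(x_{\tau+1}(p)\,e^{-\Psi_\tau(x(p))/2}\big)\le\sqrt e\,p\,\mu_\tau(p).$$
Stop the process at the first $p\in[q,2q]$ for which $\tau\in\mathcal I_{1:n}(p)$, or at $2q$ if there is none. Dynkin's formula gives
$$P\big(\tau\in\mathcal I_{1:n}([q,2q])\big)\le Cq\,\mu_\tau(q)+C\int_q^{2q}(\lambda p+1)\,\mu_\tau(p)\,dp.$$
Multiply by $w_\tau$ and sum over $\tau$. Since $\lambda p\le2L^2$, Lemma 8 bounds the result by $CL^2$.

At most $CL$ such intervals cover all $p$ with $2/n\le p\le1/2$. A candidate at a threshold below $2/n$ must have $y_{\tau+1}\le2/n$, so these thresholds contribute at most $2$ to (4).

Finally, (1) and the weights are invariant under $x_t\mapsto1-x_{n+1-t}$ and $\tau\mapsto n-\tau$. Replacing $y_t$ by $1-y_{n+1-t}$ thus shows that thresholds above $1/2$ contribute the same amount as those below. This proves (4). $\square$

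### A.3 Proof of Theorem 2

**Part (i).** By (1), every candidate is either some $\nu_k$ or an interior candidate of the segment containing it. So the total count is at most the sum of the counts for the separate segments.

For a segment of length $s$, (2) bounds the expected count by $M(1+\log s)$. Applying Proposition 3 to the largest symmetric window around each location also bounds it by
$$1+2\sum_{m\le s/2}C(1+\log m)^3/m\le C(3+\log s)^4.$$
Both $1+\log s$ and $(3+\log s)^4$ are concave for $s\ge1$. Jensen's inequality over the $K+1$ segments gives (i).

**Part (ii).** We show that different thresholds and slopes rarely select the same candidate. The next lemma uses the cyclic-shift argument of Feller (1971, Chapter XII) in two dimensions. See Greenwood and Shaked (1977) for related factorisations in cones.

**Lemma 9.** *Let $(W,W')$ be a random walk in $\mathbb R^2$ with i.i.d. steps, started at $0$. Let $\hat\tau$ and $\hat\tau'$ be the last minimisers of its two coordinates on $\{0,\dots,n\}$. If $\delta_\ell=P(\mathbb I(W_\ell>0)\ne\mathbb I(W'_\ell>0))$, then*
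$$P(\hat\tau=\hat\tau')\le2e\exp\Big\{-\sum_{\ell\le n}\frac{\delta_\ell}{\ell}\Big\}.$$

**Proof.** Let $D$ be either $D^+=(0,\infty)^2$ or $D^-=(-\infty,0]^2$. Call a sequence of steps *good* if all its nonempty partial sums lie in $D$. Let $\beta_k$ be the probability that $k$ steps are good, with $\beta_0=1$. Prefixes of good sequences are good. So are their concatenations, since $D$ is closed under addition.

Call a nonempty good sequence *irreducible* if it has no proper nonempty good suffix. Cutting a good sequence at the start of each good suffix splits it into irreducible pieces. Conversely, in any concatenation of irreducible pieces, the nonempty good suffixes start exactly where the pieces do. The factorisation is therefore unique.

If $R(z)$ is the generating function of the probabilities of being irreducible, it follows that $\sum_k\beta_kz^k=1/(1-R(z))$. Hence
$$\log\sum_k\beta_kz^k=\sum_{j\ge1}\frac{R(z)^j}{j}=\sum_{\ell\ge1}z^\ell\,E\left[\frac{\mathbb I(\text{the first }\ell\text{ steps are good})}{\text{number of pieces}}\right].$$

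A cyclic shift of a good sequence is good exactly when it starts at the beginning of a piece. So the number of pieces equals the number of good shifts. Averaging over the $\ell$ shifts, the last expectation is $a_\ell/\ell$, where
$$a_\ell=P(\text{some cyclic shift is good})\le P\big((W_\ell,W'_\ell)\in D\big).$$

Now $\hat\tau=\hat\tau'=\tau$ exactly when the steps after $\tau$ are good for $D^+$, and the steps up to $\tau$, read backwards, are good for $D^-$. With superscripts indicating the choice of $D$,
$$P(\hat\tau=\hat\tau')=\sum_{\tau=0}^n\beta^-_\tau\beta^+_{n-\tau}.$$
This is the $n$th coefficient of $\exp\{\sum_\ell(a^-_\ell+a^+_\ell)z^\ell/\ell\}$. Since $a^-_\ell+a^+_\ell\le1-\delta_\ell$, Lemma 6 completes the proof. $\square$

By the quantile transform, we may take the data to be uniform on $(0,1)$. We may also take $n$ larger than an absolute constant, since $0$ is always a candidate.

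Put $N=\log n$ and $M'=\min\{M,\lfloor N^3/8\rfloor\}$. For integers $1\le i\le M'$ and $N/4\le j\le N/2$, define
$$p_i=\frac1{1+e^{i/N^2}},\qquad\sigma_i^2=p_i(1-p_i),\qquad\alpha_{ij}=p_i+\sigma_ie^{-j}.$$
Then $\sigma_i^{-1}\le2n^{1/16}$. Let $\mathcal P$ be any set of $M$ thresholds containing the $p_i$.

Let $\hat\tau_{ij}$ be the last minimiser of the walk $S_\ell(p_i)-\alpha_{ij}\ell$ on $\{0,\dots,n\}$. By (1), $\hat\tau_{ij}\in\mathcal I_{1:n}(p_i)\cup\{n\}$. This walk is positive at time $\ell$ exactly when
$$Z^i_\ell:=\frac{S_\ell(p_i)-\ell p_i}{\sigma_i\sqrt\ell}>e^{-j}\sqrt\ell.$$
We apply Lemma 9 to the walks indexed by $(i,j)$ and $(i',j')$, and bound $\delta_\ell$ on two disjoint ranges of $\ell$.

*Different thresholds.* Suppose that $i\ne i'$ and $n^{1/4}\le\ell\le n^{1/3}$. The correlation of $Z^i_\ell$ and $Z^{i'}_\ell$ is $\omega=\exp\{-|i-i'|/(2N^2)\}$, so $1-\omega\ge c/N^2$.

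We use the following bound of Bentkus (2005). For i.i.d. centred vectors $X_t\in\mathbb R^2$ with identity covariance, the probability that $\ell^{-1/2}\sum_{t\le\ell}X_t$ lies in a convex set is within $CE|X_1|^3/\sqrt\ell$ of its standard normal value.

After a linear transformation to identity covariance, our steps have norm at most $CNn^{1/16}$. Thus $E|X_1|^3\le CNn^{1/16}$, and the approximation error is at most $CNn^{-1/16}$.

The event defining $\delta_\ell$ is a disjoint union of two convex sets. Both cut-offs, $e^{-j}\sqrt\ell$ and $e^{-j'}\sqrt\ell$, are at most $n^{-1/12}$. Two standard normal variables with correlation $\omega$ have opposite signs with probability $\arccos(\omega)/\pi\ge\sqrt{1-\omega^2}/\pi$. Hence
$$\delta_\ell\ge c\min\{1,\sqrt{|i-i'|}/N\}-CNn^{-1/16}.$$
This range of $\ell$ therefore contributes at least $c\min\{N,\sqrt{|i-i'|}\}-C$ to $\sum_\ell\delta_\ell/\ell$.

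*Different slopes.* Suppose that $j<j'$ and $e^{2j}\le\ell\le e^{2j'-2}$, so that $n^{1/2}\le\ell\le n$. For large $n$, the univariate Berry–Esseen theorem gives
$$\delta_\ell\ge P(Z^{i'}_\ell>1/e)-P(Z^i_\ell>1)\ge c.$$
This range contributes at least $c|j-j'|-C$. The case $j>j'$ is symmetric.

Combining the two ranges, we obtain for all pairs of indices
$$P(\hat\tau_{ij}=\hat\tau_{i'j'})\le C\exp\big(-c\min\{N,\sqrt{|i-i'|}\}-c|j-j'|\big).$$
For fixed $(i,j)$, the sum over $(i',j')$ is at most $C(\sum_{k\ge0}e^{-c\sqrt k}+N^3e^{-cN})\le C$.

There are $B\ge cM'N$ indices $(i,j)$. Let $H$ be the number of distinct values of $\hat\tau_{ij}$, and let $Y$ be the number of ordered pairs of indices with equal values. We have shown that $E(Y)\le CB$. The Cauchy–Schwarz inequality gives $HY\ge B^2$, so by Jensen's inequality
$$E(H)\ge B^2/E(Y)\ge cM'N.$$
Since $\#\mathcal I_{1:n}(\mathcal P)\ge\max\{1,H-1\}\ge H/2$, part (ii) follows.

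As $\alpha_{ij}>p_i$, these candidates are also stored when the pre-change rates are known. For large $n$, the lower bound thus holds for that version of Ber-FOCuS too.

**Part (iii).** Take independent segments, each of length at least $\lfloor n/(K+1)\rfloor$. For $k=0,\dots,K$, let segment $k$ be i.i.d. uniform on $(-k-1,-k)$. For a threshold in this interval, all earlier segments give zeros and all later segments give ones.

Prepending zeros cannot increase the left side of (1), and appending ones cannot decrease its right side. So every interior candidate of a segment is a candidate for the whole sequence. So is $\nu_k$, at the threshold $p=-k$. Summing (ii) over the segments proves (iii). $\square$

### A.4 Proof of Theorem 4

**No change.** A subpath of a row has as its steps the indicators of the $r$ smallest values in some window. A subpath of a column is specified by the current time, by $\tau$ and by an interval of ranks. Up to time $n$ there are $\mathcal O(n^4)$ such sequences of steps, and each is exchangeable.

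By (2), Markov's inequality and a union bound, all of them have $\mathcal O(\log n)$ hull vertices outside an event of probability $\mathcal O(n^{-5})$. An iteration never costs more than $\mathcal O(n^2\log n)$, so this event is negligible. Outside it, updating and scanning a column costs $\mathcal O(\log^2n)$, and a test with half-width $m$ costs $\mathcal O(m\log^2n)$.

A candidate $\tau$ retained at time $n$ has passed the test whose half-width is the largest power of two not exceeding $\min\{\tau,n-\tau\}$. Applying Proposition 3 to $y$ and to $-y$,
$$E(\#\mathcal T)\le\sum_{\tau=1}^{n-1}\frac{C\log^3n}{\min\{\tau,n-\tau\}}=\mathcal O(\log^4n).$$
Steps 3 and 4 therefore have expected cost $\mathcal O(\log^6n)$.

A test with half-width $m\ge2$ is run only if the test with half-width $m/2$ was passed. This has probability $\mathcal O(\log^3n/m)$. Each of the $\mathcal O(\log n)$ possible tests in step 2 thus has expected cost $\mathcal O(\log^5n)$. This proves the first claim.

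**One change, at $\nu=n-d$.** Let $\mathcal T_t$ be the candidate set after iteration $t$. For $\tau\ne\nu$, use the test whose half-width is the largest power of two not exceeding the distance from $\tau$ to $\{0,\nu,t\}$. Its window lies within one segment. So, as above, $E(\#\mathcal T_t)=\mathcal O(\log^4n)$ for every $t\le n$.

We apply the same union bound to the rows within each segment and to the columns up to time $\nu$, and again discard the exceptional event. Any subpath of a row splits into at most two parts lying within segments, so it has $\mathcal O(\log n)$ hull vertices.

A candidate whose last test has half-width $m$ was retained for at least $m-1$ iterations, and the half-widths of its tests sum to less than $2m$. The half-widths of all tests therefore sum to at most $2\sum_{t\le n}(1+\#\mathcal T_t)$. So the expected total cost of testing is $\mathcal O(n\log^6n)$. The same bound holds for the work on columns up to time $\nu$.

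After time $\nu$, a subpath of a column consists of at most $d$ steps from new observations and at most $d+1$ pieces formed by $y_{1:\nu}$. If $\tau<\nu$, each piece is a translate of a subpath of that column at time $\nu$. Otherwise each piece is straight. The subpath therefore has $\mathcal O(d\log n)$ hull vertices.

Each of the last $d$ iterations thus spends an expected $\mathcal O(d\log^6n)$ on columns. The expected total cost is $\mathcal O((n+d^2)\log^6n)$. $\square$
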